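# THE COVERAGE PRICE OF ADAPTIVE MASKED DECODING: REMASKING AND REVERSIBLE PEBBLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Masked models are trained on random masks and decoded in content-dependent orders. We determine how small the random-mask loss must be for accurate sampling when only some predictions are trusted. A gate marks the trusted predictions. We assume that added context never closes the gate, and that each token can be unlocked through a dependency pattern of fixed shape $G$, whose location may depend on the content. Let $r+1\ge3$ be the reversible pebbling number of $G$. For sequences of length $n$, the largest loss on trusted predictions that guarantees total variation error $1/3$ is $n^{-r}$, up to polylogarithmic factors. One remasking decoder attains this threshold in polynomial time without being told where the patterns lie. The matching worst-case lower bound uses binary tokens and allows unlimited access to the model. Decoders that never remask can fail at exponentially small loss. For dependency chains of length $d\ge3$, the exponent is at most $2$ if the gate ignores token values, and exactly $\lceil\log_2d\rceil$ if it may read them. For arbitrary monotone gates, we compare the same decoder with every procedure that also handles token labels ignored by the gate. It loses at most a quasi-polynomial in the loss and a square root in the error.

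## 1 INTRODUCTION

Many predictions that a masked model is trained to make are too hard for it, so practical decoders select those that look reliable (Kim et al., 2025). This selection leaves the training distribution. Anonymous (2026) shows how serious the shift can be. A table can be exponentially accurate in every fixed order and fail in an adaptive one, and an independent-mask audit then pays an exponential coverage price. That analysis concerns decoders that never erase a token. It leaves the underlying question open: *if a model's trusted predictions are accurate on random masks, what is the smallest coverage price that any decoder must pay?*

**The optimal exponent is a reversible pebbling number.** Suppose that trust is monotone in the context, and that every token can be reached through trusted predictions arranged as a fixed directed acyclic graph $G$. The positions involved may change from sample to sample. We prove that the minimax price is $n^{r+o(1)}$, where $r+1\ge3$ is the reversible pebbling number of $G$ (Theorem 1). The decoder that attains it reveals a token when the prediction is trusted, and erases a token only when the prediction that would restore it is trusted.

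**Content dependence has a cost that no algorithm removes.** Our lower bound allows unlimited memory and computation, yet it matches this reversible decoder (Theorem 5). If trust ignores token values, erasure is free and the ordinary pebbling exponent suffices (Proposition 6). For chains of length $n^{1/4}$, the resulting prices are $O(n^{5/2})$ and $n^{\Theta(\log n)}$. Without remasking, the price is exponential already for chains of length two (Proposition 7).

**The decoder needs no small dependency pattern.** For any monotone gate, we prove a dichotomy (Theorem 8). Either small loss fails to identify some labelled version of the target, or the same decoder succeeds at a quasi-polynomially smaller loss.

**Position relative to prior work.** Ben-Hamu et al. (2025) and Wen et al. (2026) control adaptive decoding through errors on the contexts it visits. Kim et al. (2026) change training so that it covers those contexts. Cai and Shi (2026) study what masked objectives identify. We keep the random-mask objective and optimize over all decoders.

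Our decoder is a gated version of the backtracking walk of Sinclair and Jerrum (1989). Rohatgi et al. (2025) applied that walk to language models, and Jeon et al. (2026) extended it to masked states, assuming exact reference conditionals and a multiplicatively accurate verifier. Detailed balance for state-dependent remasking also appears in *MCMC-Guided Remasking* (2026). Recursive paths for constrained reversible dynamics are familiar from the East model (Aldous and Diaconis, 2002).

Reversible pebbling is due to Bennett (1989). Its relation to signed moment sequences comes from proof complexity (Buss and Pitassi, 1998; de Rezende et al., 2021). Our lower bound turns such moments into probability laws using the dual polynomial for OR (Špalek, 2008), in the distributional form of Bogdanov et al. (2016). The contribution here is the resulting minimax law for adaptive decoding, together with the comparison for all monotone gates.

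## 2 GATED TABLES AND THEIR COVERAGE PRICE

Let $p$ be a law on $n\ge2$ tokens with finite alphabets. It may be the data law or an anchor. A context $h=(S,x_S)$ records the revealed positions and their values. A table supplies a normalized row $q_i(\cdot\mid h)$ for each $i\notin S$. Rows need not be positive or mutually compatible. We write $S+i$ for $S\cup\{i\}$.

A *gate* is a function $g(h,i)\in\{0,1\}$, and a row is *open* if $g(h,i)=1$. A confidence threshold is one example. The gate is *monotone* if revealing other tokens never closes a row. It is *blind* if it depends only on $(S,i)$.

A uniform permutation lists exactly the set $S$ before $i$ with probability $w_{|S|}$, where

$$w_t=\frac{t!\,(n-1-t)!}{n!}=\int_0^1\rho^t(1-\rho)^{n-1-t}\,d\rho. \tag{1}$$

With $H^2(P,Q)=\frac12\sum(\sqrt P-\sqrt Q)^2$, define the *gated random-mask loss*

$$\mathcal L(p,q,g)=\mathbb E_{X\sim p}\sum_{S,\ i\notin S}w_{|S|}\,g(X_S,i)\,H^2\big(p_i(\cdot\mid X_S),q_i(\cdot\mid X_S)\big). \tag{2}$$

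Closed rows may be arbitrarily wrong. With $g\equiv1$ and KL in place of $H^2$, this is the excess masked-diffusion training loss. Recall that $H^2\le\min\{\mathrm{TV},\mathrm{KL}\}$. We also use the following inequality for finite sequential laws:

$$\mathrm{TV}^2(P,Q)\le15\,\mathbb E_P\sum_tH^2\big(P_t(\cdot\mid X_{<t}),Q_t(\cdot\mid X_{<t})\big). \tag{3}$$

It follows from Foster et al. (2024, Lemma D.2). Anonymous (2026, Lemma 11) gives a proof for positive kernels, which extends by continuity.

**Dependency shapes.** Let $G$ be a directed acyclic graph with $d\ge2$ vertices and a unique sink $z$. A *derivation* of position $i$ in a sequence $x$ is a map $\lambda:V(G)\to[n]$ such that $\lambda(z)=i$ and every vertex $u$ satisfies

$$\lambda(u)\in\lambda(\mathrm{pa}(u))\qquad\text{or}\qquad g\big(x_{\lambda(\mathrm{pa}(u))},\lambda(u)\big)=1. \tag{4}$$

The pair $(p,g)$ *has shape $G$* if $g$ is monotone and every position of every $x$ in the support of $p$ has a derivation. The map may depend on both $x$ and $i$. For a path, this says that each token ends a chain of at most $d$ tokens, in which the first is open from the start and each unlocks the next.

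**The price.** Let $\kappa_n(G)$ be the infimum of all $\kappa$ for which some map $(q,g)\mapsto\widehat p$ satisfies

$$\mathrm{TV}(p,\widehat p)\le1/3\quad\text{whenever $(p,g)$ has shape $G$ and }\mathcal L(p,q,g)\le1/\kappa.$$

The map has no computational restriction. Define $\kappa_n^{\rm blind}(G)$ in the same way for blind gates.

**Pebbling.** Start with no pebbles on $G$. In the reversible game, a pebble may be placed on or removed from a vertex only while all its parents are pebbled. Let $r(G)$ be the fewest pebbles with which one can reach a configuration containing $\mathrm{pa}(z)$. This is the reversible pebbling number minus one (Chan et al., 2015, Proposition 2.1). Let $s(G)$ be the same quantity when removal is unrestricted. A path with $d\ge3$ vertices has $s=2$ and $r=\lceil\log_2d\rceil$ (Bennett, 1989; Li and Vitányi, 1996).

**Theorem 1** (Minimax coverage price)**.** *Let $r=r(G)\ge2$ and $k=\lceil r\log_2n\rceil$, and suppose $n\ge112d^2k^2$. For a universal constant $C$,*

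$$\frac1{2k}\left(\frac{n}{112d^2k^2}\right)^r\le\kappa_n(G)\le C\,(6d^2n)^r\log n. \tag{5}$$

*The lower bound holds for binary tokens. For fixed $G$, we therefore have $\kappa_n(G)=n^{r+o(1)}$, and the upper bound is attained with $O(n^{r+1}\log n)$ row and gate evaluations.*

Section 3 proves the upper bound and Section 4 the lower bound.

## 3 REVERSIBLE REMASKING ATTAINS THE PRICE

### 3.1 THE DECODER

The *gated walk* starts from the empty context. At each step it tosses a fair coin.

- On heads, it chooses a masked position $i$ uniformly. If $g(h,i)=1$, it reveals a draw from $q_i(\cdot\mid h)$.
- On tails, it chooses a revealed position $i$ uniformly. If $g(h^{-i},i)=1$, it masks that position. Here $h^{-i}$ is $h$ with $i$ masked.

In all other cases the context is unchanged. A *visit* is any step that ends at an empty or full context. The decoder inspects every $N$th visit and outputs the first full context that it inspects. After $t_{\max}$ steps it stops with an arbitrary output.

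For the analysis, fix $x$. Give the edge from $S$ to $S+i$ conductance $w_{|S|}g(x_S,i)$, and put

$$\mathcal E_x(f)=\sum_{S,\ i\notin S}w_{|S|}\,g(x_S,i)\,\big(f(S+i)-f(S)\big)^2.$$

The effective resistance $R_x(A,B)\in[0,\infty]$ is the least constant with $(f(A)-f(B))^2\le R_x(A,B)\,\mathcal E_x(f)$ for all $f$. It satisfies the triangle inequality. Write $R_x=R_x(\varnothing,[n])$.

**Lemma 2** (Certificate for the gated walk)**.** *Let $g$ be any gate, and suppose $\Pr_p(R_X>R)\le\tau$ with $R\ge1$. For $0<\delta<1$, set $N=\lceil4R\log(1/\delta)\rceil$ and $t_{\max}=\lceil4N(n+1)/\delta\rceil$. For every table, the output law satisfies*

$$\mathrm{TV}(p,\widehat p)\le3\sqrt\tau+4\delta+\sqrt{30N\,\mathcal L(p,q,g)}. \tag{6}$$

Section A gives the proof. The paths used to bound $R_x$ may depend on the whole sequence $x$, and the decoder never has to find them.

### 3.2 PEBBLING ON A RANDOM BACKGROUND

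For $C\subseteq T\subsetneq[n]$, summing under the integral in (1) gives

$$\sum_{S:\ S\cup C=T}w_{|S|}=\int_0^1\rho^{|T|-|C|}(1-\rho)^{n-1-|T|}d\rho=w_{|T|}\,\frac{\binom n{|C|}}{\binom{|T|}{|C|}}. \tag{7}$$

**Lemma 3** (Pebbling paths)**.** *Suppose $(p,g)$ has shape $G$, $r=r(G)\ge2$, and $p(x)>0$. There is a random path of open edges from $\varnothing$ to $[n]$ whose expected traversal counts satisfy*

$$J(T,j)\le3(6dn)^rw_{|T|},\qquad\sum_{T,j}\frac{J(T,j)^2}{w_{|T|}}\le R_G:=5(6d^2n)^r(1+\log n). \tag{8}$$

*Consequently $R_x\le R_G$.*

*Proof.* Take a shortest reversible strategy that covers $\mathrm{pa}(z)$ with $r$ pebbles. It avoids $z$ and passes through at most $d^r$ configurations. Then pebble $z$ and undo the strategy. The resulting sequence goes from $\varnothing$ to $\{z\}$ in $\ell\le2d^r$ moves.

Fix a derivation $\lambda_i$ for each position. As $B$ runs through the pebbling sequence, the sets $S\cup\lambda_i(B)$ run from $S$ to $S+i$. Concatenate these paths along the prefixes $S$ of a uniform permutation.

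Consider a move that toggles $u$ while the other pebbles form the set $B$. Put $C=\lambda_i(B)$ and $j=\lambda_i(u)$. If $j\in S\cup C$, the mask does not change. Otherwise the path traverses $(S\cup C,j)$, which is open by (4) and monotonicity. Before $z$ is placed we have $|C|\le r-1$. For the remaining moves, $|C|\le r$ and $i\in C+j$.

Fix an edge $(T,j)$, and put $t=|T|$ and $y=6n/(t+1)$. For $1\le c\le t$,

$$\binom nc\Big/\binom tc\le(en/t)^c\le y^c,$$

and the ratio is one for $c=0$. By (7), a given position $i$ and move contribute at most $y^{|C|}w_t$ to $J(T,j)$. There are $n$ choices of $i$ for the first kind of move and at most $t+1$ for the second. Hence

$$J(T,j)\le\ell\big(ny^{r-1}+(t+1)y^r\big)w_t=7\ell n\,y^{r-1}w_t. \tag{9}$$

This proves the first bound in (8).

Since $r\ge2$, (9) also gives $J(T,j)/w_t\le7\ell\,6^{r-1}n^r/(t+1)$. Each background size contributes at most $\ell$ moves, all with $t\ge|S|$. Thus $\sum J(T,j)/(|T|+1)\le\ell(1+\log n)$, which proves the second bound. Finally,

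$$|f([n])-f(\varnothing)|\le\sum_{T,j}J(T,j)\,|f(T+j)-f(T)|,$$

and Cauchy–Schwarz gives $R_x\le R_G$. □

Lemma 2 with $R=R_G$, $\tau=0$ and $\delta=1/24$ now proves the upper bound and running time in Theorem 1.

A learned gate may close on some rare masks. It is enough to measure these failures on random masks too.

**Corollary 4** (Imperfect gates)**.** *Suppose $(p,g^\star)$ has shape $G$ with $r(G)\ge2$. For any gate $g$, put*

$$\mathcal M=\mathbb E_p\sum_{S,\ i\notin S}w_{|S|}\,g^\star(X_S,i)\big(1-g(X_S,i)\big).$$

*The walk with gate $g$ satisfies (6) with $R=4R_G$ and $\tau=6(6dn)^r\mathcal M$.*

*Proof.* Use the paths of Lemma 3 for $g^\star$. Averaged over $X$, such a path meets an edge closed by $g$ with probability at most $3(6dn)^r\mathcal M$. Outside a set of sequences of probability $\tau$, the conditional probability given $X$ is at most $1/2$. Conditioning the path to avoid closed edges then at most doubles $J$. □

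## 4 NO PROCEDURE BEATS THE REVERSIBLE EXPONENT

**Theorem 5** (Matching lower bound)**.** *Under the assumptions of Theorem 1, there are laws $p^0,p^1$ on $\{0,1\}^n$ with disjoint supports, one gate $g$, and one table $q$, such that both $(p^\sigma,g)$ have shape $G$ and*

$$\mathcal L(p^\sigma,q,g)\le2k\left(\frac{112d^2k^2}{n}\right)^r,\qquad\sigma\in\{0,1\}. \tag{10}$$

*The bound also holds with TV in place of $H^2$ in (2).*

Any procedure has the same output law in the two cases, so its error is at least $1/2$ in one of them. This proves the lower bound in Theorem 1.

**Construction and mechanism.** Replace each non-sink vertex of $G$ by a block of bits. A block becomes trusted once a one is visible in each parent block. In a *live* copy of this structure, every block contains a one. In a *fading* copy, most blocks are zero, and the parents of the sink never all contain ones. Each $p^\sigma$ has one copy of each kind, and the remaining tokens record which is live.

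A few tokens cannot distinguish a block that always contains ones from a block that rarely contains any but then contains many. This lets the fading copy imitate the live copy on the configurations that $r-1$ pebbles reach reversibly. Exposing the difference through trusted rows requires an event of probability about $n^{-r}$. Section B gives the proof.

**Positive tables and log loss.** Replace $q$ by $(1-\zeta)q+\zeta/2$, where $\zeta=n^{-r-1}$. This adds at most $n^{-r}$ to the TV loss. For $a\ge b>0$ we have $a\log(a/b)\le(a-b)(1+\log(a/b))$. Each new row therefore satisfies $\mathrm{KL}\le(1+\log(2/\zeta))\,\mathrm{TV}$. Hence the exponent in Theorem 1 is unchanged for positive tables and for the KL version of (2).

## 5 BLIND GATES AND IRREVERSIBLE DECODERS

**Proposition 6** (Erasure is free for blind gates)**.** *For every $G$, $\kappa_n^{\rm blind}(G)\le405\,(6dn)^{s(G)}$.*

*Proof.* Choose derivations that do not depend on $x$. Build the random path of Lemma 3 from an ordinary pebbling strategy that covers $\mathrm{pa}(z)$, places $z$, and erases all other pebbles. The count (9), applied only to reveals, gives $J(T,j)\le3(6dn)^{s(G)}w_{|T|}$.

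Follow this path, drawing each revealed token from $q$. With the rows of $p$, the context at mask $T$ would have law $p_T$, because the path is independent of the token values. Thus (3) gives $\mathrm{TV}^2(p,\widehat p)\le45(6dn)^{s(G)}\mathcal L$. □

For a fixed path with $d\ge3$ vertices, we obtain

$$\kappa_n^{\rm blind}=O(n^2),\qquad\kappa_n=n^{\lceil\log_2d\rceil+o(1)}.$$

For $d=\lfloor n^{1/4}\rfloor$, the same bounds give $\kappa_n^{\rm blind}=O(n^{5/2})$ and $\kappa_n=n^{\Theta(\log n)}$. A superpolynomial fixed–adaptive gap thus survives optimization over all decoders.

Call a decoder *irreversible* if it draws each token once, from the table row at its current context. It may choose positions by any randomized nonanticipating rule, with full knowledge of $p$ and $q$.

**Proposition 7** (Every irreversible decoder can fail)**.** *For even $n\ge4$, there is a binary instance that has every shape $G$, in which all table entries lie in $[1/4,3/4]$, the gate is a confidence threshold, and $\mathcal L\le n(n+1)e^{-n/70}$. On this instance, every irreversible decoder has TV error at least $1-2e^{-n/28800}$.*

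*Proof.* Let $p=\mathrm{Bernoulli}(1/3)^{\otimes n}$, and split the positions into pairs $(u_j,v_j)$. Call $v_j$ an *orphan* if it is revealed while $u_j$ is masked. Call $S$ *rare* if $n/3\le|S|\le2n/3$ and it has fewer than $n/20$ orphans. Set

$$q_i(1\mid h)=\begin{cases}1/2&\text{if $i=v_j$ and }u_j\notin S,\\3/4&\text{otherwise, if $S$ is rare},\\1/3&\text{otherwise.}\end{cases}$$

Open a row when its largest entry is at least $2/3$. Then $u_j$ is always open and unlocks $v_j$. Mapping all non-sink vertices to $u_j$ gives a derivation of either position.

Only rare masks contribute to the loss. Reveal positions independently with probability $t/n\in[1/3,2/3]$. Each pair has an orphan with probability at least $2/9$. By Hoeffding's inequality, fewer than $n/20$ orphans occur with probability at most $e^{-n/70}$. Conditioning on $|S|=t$ costs a factor of at most $n+1$. Summing over $t$ proves the loss bound.

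An irreversible decoder either creates at least $n/20$ orphans or sees a rare mask at every size in $[n/3,2n/3]$. In both cases, at least $n/20$ draws have conditional mean at least $1/2$. The conditional means therefore sum to at least $n/3+n/120$. Apply Azuma–Hoeffding, under both laws, to the event that the number of ones exceeds $n/3+n/240$. □

## 6 ARBITRARY MONOTONE GATES

A *refinement* of $p$ attaches a label from a finite set to each token. The labelled sequence may have any law whose token marginal is $p$. The table predicts labelled tokens, and the gate ignores the labels.

**Theorem 8** (Dichotomy for monotone gates)**.** *Let $g$ be monotone, let $p$ be any law, and let $\varepsilon,\tau\in(0,1)$. For a universal constant $C$, at least one of the following holds.*

1. *One table has loss at most $\varepsilon$ for two refinements of $p$ at TV distance greater than $\tau$. No procedure then has error at most $\tau/2$ on both.*
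2. *For every refinement of $p$ and every table, the gated walk satisfies (6) with*
$$R=\exp\!\big(C\log^2n\,\log^2(2/\varepsilon)\big).$$

Thus, if any procedure attains error $\tau/2$ on all refinements at inverse-polynomial loss, then for fixed $\tau$ the walk attains error $O(\sqrt\tau)$ at inverse-quasi-polynomial loss, in quasi-polynomial time. Section C gives the proof. It unlocks half of the remaining positions at a time, using Bennett's checkpointing on a coarsened gate.

## 7 DISCUSSION AND LIMITATIONS

The exponential coverage price of adaptive decoding has two sources. Irreversibility produces masks that training almost never sees, and for a fixed dependency shape remasking removes this exponential cost. Content-dependent trust creates a second, statistical cost, whose exponent is given by reversible pebbling.

Theorem 1 is a worst-case statement over instances of a given shape, and individual instances may be easier. Its upper bound needs polynomially small loss on open rows. A confidence threshold alone does not guarantee this, and auditing (2) directly requires the conditionals of $p$. The walk is much slower than one-pass decoding. We do not claim that its running time, or the logarithmic exponents in Theorem 8, are optimal. We report no experiments.

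## A THE CERTIFICATE FOR THE GATED WALK

We prove Lemma 2. We may assume $\tau+\delta^2\le1/9$, since otherwise the right side of (6) exceeds one. Consider first the *ideal* walk, which uses the same gate, the rows of $p$, and no time limit. It stays on contexts of positive probability.

**Reversibility.** Put $\mu(h)=p_S(x_S)/\binom n{|S|}$, a measure of total mass $n+1$. Let $h'$ extend $h$ at position $i$. Since

$$(n-t)\binom nt=(t+1)\binom n{t+1}=\frac1{w_t},$$

the flow under $\mu$ between $h$ and $h'$ is $\frac12w_{|S|}g(h,i)p(h')$ in both directions. The ideal kernel $P$ is therefore reversible, and

$$\langle f,(I-P)f\rangle_\mu=\tfrac12\,\mathbb E_p\,\mathcal E_X\big(S\mapsto f(X_S)\big). \tag{11}$$

**Convergence at visits.** Let $\partial$ consist of the empty and full contexts. On $\partial$, the measure $\mu$ is a unit mass at $\varnothing$ plus $p$. Successive visits form a $\mu$-reversible chain $Q$ on $\partial$. It holds with probability at least $1/2$, so its spectrum lies in $[0,1]$.

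For $f:\partial\to[0,1]$, let $\widetilde f(h)$ be the expected value of $f$ when the walk from $h$ first hits $\partial$. Set $\widetilde f=0$ on communicating classes that miss $\partial$. Then $(I-P)\widetilde f$ equals $(I-Q)f$ on $\partial$ and vanishes elsewhere. By (11) and the definition of $R_x$,

$$\mathbb E_p\big(f(X)-f(\varnothing)\big)^2\le2R\,\langle f,(I-Q)f\rangle_\mu+\tau. \tag{12}$$

The law at the $t$th visit has density $f_t=Q^t\mathbf 1_\varnothing\in[0,1]$ with respect to $\mu$. Its $\mu$-average on $\partial$ is $1/2$. Hence $V_t=\|f_t-\frac12\|_\mu^2$ is at most the left side of (12) for $f=f_t$. It follows that

$$V_t-V_{t+1}=\langle f_t,(I-Q^2)f_t\rangle_\mu\ge\langle f_t,(I-Q)f_t\rangle_\mu\ge\frac{V_t-\tau}{2R}.$$

Since $V_0=1/2$, we obtain $V_N\le\tau+e^{-N/(2R)}\le\tau+\delta^2$.

An unsuccessful inspection finds the empty context, so the run consists of independent rounds of $N$ visits. A round succeeds with probability $\alpha=\mathbb E_pf_N$. As $2(\alpha-\frac12)^2\le V_N\le1/9$, we have $\alpha\ge1/4$. The ideal output has law $pf_N/\alpha$. Its TV distance from $p$ is at most

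$$\frac{\sqrt{\mathrm{Var}_pf_N}}{2\alpha}\le2\sqrt{V_N}\le2\sqrt\tau+2\delta.$$

**Coverage.** Start the walk from the measure $\mu|_\partial$. By reversibility, the mass at $h$ at time $t$, with no visit at times $1,\dots,t$, equals

$$\mu(h)\,\Pr{}_h(\text{the first hit of $\partial$ is at time }t).$$

These masses sum over $t\ge0$ to at most $\mu(h)$. Every density $f_t$ is at most one, so a round takes at most $N\mu(h)$ steps from $h$ in expectation. By Wald's identity, the whole run takes at most $4N\mu(h)$. Markov's inequality shows that the time limit changes the ideal output by at most $\delta$ in TV.

At context $h$, the ideal and actual one-step kernels have squared Hellinger distance

$$\frac1{2(n-|S|)}\sum_{i\notin S}g(h,i)\,H^2\big(p_i(\cdot\mid h),q_i(\cdot\mid h)\big),$$

and they agree at full contexts. The $\mu$-weighted sum of these distances is $\mathcal L/2$. Their expected total along the ideal run is therefore at most $2N\mathcal L$. Apply (3) to the time-limited transcripts, padded after termination. This contributes $\sqrt{30N\mathcal L}$ and proves (6). □

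## B THE MATCHING LOWER CONSTRUCTION

We prove Theorem 5. Let $V$ be the set of non-sink vertices, and note that $r\ge2$ forces $d\ge3$. Set

$$M=\left\lfloor\frac n{4dk^2}\right\rfloor,\qquad b=Mk^2.$$

The assumption on $n$ gives $M\ge28d$ and $M\ge n/(8dk^2)$.

### B.1 A BLOCK THAT ALWAYS CONTAINS A ONE

**Lemma 9** (OR gadget, after Špalek, 2008)**.** *There are laws $\nu,\nu'$ on $\{0,1\}^b$ and a number $0<\eta\le7/M$ with the following properties. The law $\nu$ gives no mass to the zero string. The laws $\nu$ and $(1-\eta)\delta_0+\eta\nu'$ agree on every set of at most $k$ coordinates, where $\delta_0$ is the point mass at the zero string.*

*Proof.* On $Z=\{0,1\}\cup\{Mj^2:1\le j\le k\}$, define

$$\psi(t)=\frac{c}{\prod_{u\in Z\setminus\{t\}}(t-u)},$$

with $c$ chosen so that $\psi(0)=1$. By Lagrange interpolation, $\sum_t\psi(t)F(t)=0$ for every polynomial $F$ of degree at most $k$. The signs of $\psi$ alternate along $Z$, so $\psi(1)<0<\psi(M)$. Direct multiplication gives

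$$|\psi(Mj^2)|=\frac2{Mj^2-1}\cdot\frac{(k!)^2}{(k-j)!\,(k+j)!}\le\frac4{Mj^2}.$$

Thus $a=\sum_{t>0}\psi_+(t)$ lies in $(0,7/M]$, and the positive and negative parts of $\psi$ both have mass $1+a$.

Under $\nu$, draw a Hamming weight from $\psi_-/(1+a)$ and then a uniform string of that weight. Under $\nu'$, use the weight law $\psi_+\mathbf 1_{t>0}/a$. Put $\eta=a/(1+a)$. The probability of a pattern on at most $k$ coordinates is a polynomial of degree at most $k$ in the weight. The stated marginals therefore agree. □

### B.2 A RANDOM SET WITH PEBBLING MOMENTS

Put $\theta=2d\eta$. Then $\theta\le1/2$ and $\theta\le112d^2k^2/n$.

**Lemma 10** (Fading set)**.** *There is a random set $Y\subseteq V$ that never contains $\mathrm{pa}(z)$ and has the following property. Write $\phi(A)=\eta^{-|A|}\Pr(A\subseteq Y)$. Whenever $\mathrm{pa}(v)\subseteq A\subseteq V$ and $v\in V\setminus A$,*

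$$\eta^{|A|}\,|\phi(A+v)-\phi(A)|\le(2d)^{-|A|}\,\theta^{r-1}. \tag{13}$$

*Proof.* Let $\mathcal W$ be the family of configurations reachable reversibly with at most $r-1$ pebbles. None contains $\mathrm{pa}(z)$. Define

$$c(A)=\min\{|C|:A\subseteq C\in\mathcal W\},\qquad\varrho(A)=(2d)^{-|A|}\theta^{c(A)},$$

with $c(A)=\infty$ and $\varrho(A)=0$ if no such $C$ exists. Since $c$ is increasing, $\varrho(A)\le(2d)^{-|A\setminus B|}\varrho(B)$ for $A\supseteq B$. Therefore

$$\pi(B):=\sum_{B\subseteq A\subseteq V}(-1)^{|A\setminus B|}\varrho(A)\ge\varrho(B)\left[2-\Big(1+\frac1{2d}\Big)^d\right]\ge0.$$

Möbius inversion gives $\sum_{B\supseteq A}\pi(B)=\varrho(A)$, and $\varrho(\varnothing)=1$. So $\pi$ is a probability law. For $Y\sim\pi$ we have $\Pr(\mathrm{pa}(z)\subseteq Y)=0$ and $\phi(A)=\theta^{c(A)-|A|}$.

Now let $\mathrm{pa}(v)\subseteq A$ and $v\notin A$. The pebble on $v$ can be removed legally from any configuration containing $A+v$. Hence $c(A+v)\ge c(A)+1$, and so $\phi(A+v)\le\phi(A)$.

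If $c(A)\le r-2$, we can also add $v$ to a minimizing configuration for $A$. Then $c(A+v)=c(A)+1$ and the left side of (13) is zero. If $c(A)\ge r-1$, the left side is at most $\varrho(A)\le(2d)^{-|A|}\theta^{r-1}$. □

### B.3 THE FADING COPY IMITATES OPEN ROWS

A *copy* has one block of $b$ bits for each $u\in V$. Under the live law, the blocks are independent with law $\nu$. Under the fading law $F$, first draw $Y$. Blocks in $Y$ are then independent with law $\nu'$, and the other blocks are zero.

A block is *lit* in a context if it shows a one. For a position $i$ in block $v$, let $q_i^\nu(\cdot\mid h)$ be its conditional under $\nu$, given the revealed bits of that block. Define it arbitrarily when those bits have probability zero.

**Lemma 11** (Open-row error)**.** *Let $S$ consist of fewer than $k$ positions of a copy, and let $i\notin S$ lie in block $v$. Let $O$ be the event that $X_S$ lights every parent block of $v$. Then*

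$$\mathbb E_F\Big[\mathbf 1_O\,\mathrm{TV}\big(F_i(\cdot\mid X_S),q_i^\nu(\cdot\mid X_S)\big)\Big]\le\theta^r.$$

*Proof.* Put $T=S+i$. Let $\delta_u,\nu_u,\nu'_u$ be the marginals of $\delta_0,\nu,\nu'$ on the positions of $T$ in block $u$. By Lemma 9,

$$\Delta_u:=\nu_u-\delta_u=\eta(\nu'_u-\delta_u),\qquad\|\Delta_u\|_1\le2\eta.$$

Given $Y$, block $u$ has marginal $\delta_u+\eta^{-1}\mathbf 1\{u\in Y\}\Delta_u$. Expanding the product and averaging over $Y$ gives

$$F_T=\sum_{A\subseteq V}\phi(A)\,D_A,\qquad D_A=\bigotimes_{u\in A}\Delta_u\otimes\bigotimes_{u\notin A}\delta_u.$$

Let $F'$ be obtained from $F$ by redrawing block $v$ independently from $\nu$. Its expansion has coefficients $\phi(A\setminus\{v\})$. Thus

$$F_T-F'_T=\sum_{A\not\ni v}\big(\phi(A+v)-\phi(A)\big)D_{A+v}.$$

The factor $\delta_u$ vanishes when block $u$ is lit. On $O$, only terms with $\mathrm{pa}(v)\subseteq A$ remain. By (13) and $d\ge3$,

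$$\|(F_T-F'_T)\mathbf 1_O\|_1\le2\eta\,\theta^{r-1}\sum_{A\subseteq V}d^{-|A|}\le2e\eta\,\theta^{r-1}\le\theta^r. \tag{14}$$

Finally, $F'_T(h,a)=F'_S(h)\,q_i^\nu(a\mid h)$. Therefore

$$F_S(h)\big(F_i(a\mid h)-q_i^\nu(a\mid h)\big)=(F_T-F'_T)(h,a)-(F_S-F'_S)(h)\,q_i^\nu(a\mid h).$$

Sum absolute values over $a$ and $h\in O$. Each term on the right contributes at most the norm in (14). Dividing by two proves the claim. □

### B.4 TWO TARGETS AND ONE TABLE

Take two copies, numbered $0$ and $1$. They occupy at most $2db\le n/2$ positions, and the remaining positions are *flags*. Under $p^\sigma$, copy $\sigma$ is live, the other copy is independently fading, and every flag equals $\sigma$. The two supports are disjoint.

**The gate.** Call a copy *complete* in $h$ if all its blocks in $\mathrm{pa}(z)$ are lit. If some copy is complete, open every row. Otherwise, open a row exactly when its position lies in a block whose parent blocks in the same copy are all lit. This gate is monotone.

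For $x$ in the support of $p^\sigma$, map each $u\in V$ to a position holding a one in block $u$ of the live copy. Map $z$ to any desired position. This satisfies (4), so both pairs $(p^\sigma,g)$ have shape $G$.

**The table.** A fading copy is never complete. Hence a context that shows a flag or a complete copy has positive probability under at most one target. At such a context, use that target's conditionals, or arbitrary rows if there is no such target. At every other context, use $q_i^\nu$ for block positions and arbitrary rows for flags.

**The loss.** Fix $\sigma$. The table is exact whenever a flag or a complete copy is visible. At other contexts, the flag rows are closed and the rows of the live copy are exact. Only open rows of the fading copy remain.

At each mask size, the weights in (2) sum to one. By Lemma 11 and the independence of the copies, sizes $t<k$ contribute at most $k\theta^r$ in total to the TV loss. A uniform set of size $t$ misses every flag with probability at most $2^{-t}$. Sizes $t\ge k$ therefore contribute at most $2^{1-k}\le2n^{-r}$. The TV loss is at most $k\theta^r+2n^{-r}$, which proves (10). □

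## C THE DICHOTOMY FOR MONOTONE GATES

We prove Theorem 8. Call a family $\mathcal D$ of subsets of $[n]$ a *barrier* if it is closed under taking subsets, contains $\varnothing$, and omits $[n]$. Let $\gamma_x$ be the minimum of $\mathcal E_x(\mathbf 1_{\mathcal D})$ over all barriers.

### C.1 A LIGHT BARRIER HIDES A BIT

Suppose $\Pr_p(\gamma_X\le\varepsilon)>\tau$. We use the secret-sharing scheme of Benaloh and Leichter (1988). Secret sharing was used to prescribe marginal relative entropies by Ibinson et al. (2007).

Define refinements $p^\sigma$, $\sigma\in\{0,1\}$, as follows. Every label contains a copy of $x$. If $\gamma_x\le\varepsilon$, fix a minimizing barrier $\mathcal D_x$. Independently for each minimal set outside $\mathcal D_x$, give its members uniform bits conditioned to have parity $\sigma$. A set of labels then determines $\sigma$ if it lies outside $\mathcal D_x$, and otherwise has a law that does not depend on $\sigma$. The two refinements are at TV distance $\Pr_p(\gamma_X\le\varepsilon)>\tau$.

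Let $q$ consist of the conditionals of $\bar p=(p^0+p^1)/2$. On a sample from $p^\sigma$, the ratio $p^\sigma_S/\bar p_S$ equals two if $\gamma_x\le\varepsilon$ and $S\notin\mathcal D_x$. It equals one otherwise. The gated KL loss is therefore $(\log2)\,\mathbb E[\gamma_X\mathbf 1\{\gamma_X\le\varepsilon\}]\le\varepsilon$. This gives the first alternative.

In the remaining case, the second alternative follows from Lemma 2 and the next lemma, since refinement does not change $R_x$.

### C.2 WITHOUT A LIGHT BARRIER, RESISTANCE IS QUASI-POLYNOMIAL

**Lemma 12** (Barrier–resistance comparison)**.** *If $g$ is monotone and $\gamma_x\ge\varepsilon$, then $R_x\le\exp(C\log^2n\log^2(2/\varepsilon))$.*

*Proof.* We omit the subscript $x$.

**Holding tokens fixed.** Write $f^B(S)=f(S\cup B)$. Monotonicity and (7) give

$$\mathcal E(f^B)\le\sum_{T\supseteq B,\ j\notin T}\frac{\binom n{|B|}}{\binom{|T|}{|B|}}\,w_{|T|}\,g(x_T,j)\,\big(f(T+j)-f(T)\big)^2.$$

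In particular,

$$\mathcal E(f^B)\le n^{|B|}\mathcal E(f),\qquad R(A\cup B,A'\cup B)\le n^{|B|}R(A,A'). \tag{15}$$

Summing the same estimate over $B$ gives $\sum_B\binom n{|B|}^{-1}\mathcal E(f^B)\le n\,\mathcal E(f)$. Since $w_t\le\binom nt^{-1}$, it follows that

$$I_v(f):=\sum_{S\not\ni v}w_{|S|}\big(f(S+v)-f(S)\big)^2\le n\,R(\varnothing,\{v\})\,\mathcal E(f). \tag{16}$$

Telescoping along a uniform permutation gives $(f([n])-f(\varnothing))^2\le n\sum_vI_v(f)$. Hence

$$R(\varnothing,[n])\le n^3\max_vR(\varnothing,\{v\}). \tag{17}$$

Put $m=\lceil\log_2(4/\varepsilon)\rceil$. Suppose that $U\ne\varnothing$, and that $R(\varnothing,\{v\})\le\Lambda$ for every $v\notin U$, where $\Lambda\ge1$. We will show that more than half of the positions $v\in U$ satisfy

$$R(\varnothing,\{v\})\le n^{O(m^2)}\Lambda. \tag{18}$$

Starting from $U=[n]$ and $\Lambda=1$, at most $1+\log_2n$ repetitions cover all positions. Together with (17), this proves the lemma.

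**Heavy moves have small resistance.** For $B\subseteq U$ and $j\in U\setminus B$, put

$$\bar w(B,j)=\sum_{A\subseteq[n]\setminus U}w_{|A\cup B|}\,g(x_{A\cup B},j).$$

This is at most the probability that the elements of $U$ before $j$ in a uniform permutation are exactly $B$. Call $(B,j)$ *heavy* if $|B|<m$ and $\bar w(B,j)\ge\varepsilon/(4n^m)$.

Fix a heavy pair. For each $A\subseteq[n]\setminus U$, the difference $f(B+j)-f(B)$ equals

$$\big[f^B(A)-f^B(\varnothing)\big]+\big[f(A\cup B+j)-f(A\cup B)\big]-\big[f^{B+j}(A)-f^{B+j}(\varnothing)\big].$$

Square this identity, and sum with the weights defining $\bar w(B,j)$. The squared middle terms sum to at most $\mathcal E(f)$.

For the outer terms, let $\Phi$ be $f^B$ or $f^{B+j}$. The events that a uniform permutation lists exactly $A\cup B$ before $j$ are disjoint as $A$ varies. On such an event, $\Phi(A)-\Phi(\varnothing)$ is a sum of increments along the permutation, and the increments at elements of $B$ vanish. By Cauchy–Schwarz, (16) and (15), each squared outer term sums to at most

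$$n\sum_{v\notin U}I_v(\Phi)\le n^{m+3}\Lambda\,\mathcal E(f).$$

Therefore every heavy pair satisfies

$$R(B,B+j)\le\Lambda':=36\,n^{2m+3}\Lambda/\varepsilon. \tag{19}$$

**Heavy moves and erasures reach half of $U$.** Set $\mathcal D_0=\{\varnothing\}$. Form $\mathcal D_{t+1}$ from $\mathcal D_t$ by adding all subsets of $B+j$, for every heavy pair with $B\in\mathcal D_t$. All these sets have size at most $m$. Let $U_t$ be the union of the sets in $\mathcal D_t$.

Suppose $|U_t|\le|U|/2$. Then $\{S:S\cap U\in\mathcal D_t\}$ is a barrier, so

$$\sum_{B\in\mathcal D_t,\ B+j\notin\mathcal D_t}\bar w(B,j)\ge\varepsilon.$$

Pairs with $|B|=m$ contribute at most the probability that the first $m$ elements of $U$ in a uniform permutation lie in $U_t$. This is at most $2^{-m}\le\varepsilon/4$. There are at most $n^m$ pairs with $|B|<m$, so those that are not heavy contribute at most $\varepsilon/4$. Heavy pairs thus contribute at least $\varepsilon/2$.

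A heavy pair leaving $\mathcal D_t$ ends in $\mathcal D_{t+1}$, so different values of $t$ use different heavy pairs. All pairs with $|B|<m$ have total weight at most $m$. Hence $|U_L|>|U|/2$ for $L=\lceil2m/\varepsilon\rceil$.

**Checkpointing removes the erasures.** For $v\in U_L$, there are sets $B_0=\varnothing,\dots,B_L=\{v\}$ of size at most $m$ with the following property. Each $B_{t+1}$ is contained either in $B_t$, or in $B_t+j$ for a heavy pair $(B_t,j)$. We claim that

$$R(B_a,B_a\cup B_b)\le(3n^m)^\ell\Lambda'\qquad\text{whenever }0\le b-a\le2^\ell.$$

For $\ell=0$ this follows from (19). For the inductive step, let $c$ be a midpoint of $a$ and $b$, and use Bennett's route

$$B_a\ \to\ B_a\cup B_c\ \to\ B_a\cup B_c\cup B_b\ \to\ B_a\cup B_b.$$

By (15), each leg costs at most $n^m$ times the bound for $\ell-1$. The triangle inequality proves the claim.

Take $a=0$, $b=L$ and $\ell=\lceil\log_2L\rceil=O(m)$. Since $1/\varepsilon\le2^m$, this gives (18). □
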